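# SHPOS Revisited: A Square-Root Convergence Rate and a Sharp Friction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) adds the Stein variational force to underdamped Langevin dynamics. Momentum gives a square-root speed-up only at low friction, where this non-conservative force is hardest to control. In this paper, we prove that the speed-up survives. For an $m$-strongly log-concave target, a Stein weight $\beta\le1$ and a suitable kernel bandwidth $\ell$, mean-field SHPOS converges in KL divergence at a rate of order $\sqrt m$. Polynomially many particles attain this rate. We also locate the point at which the method breaks down. For bounded initial KL divergence, SHPOS converges on every smooth target if the friction satisfies $\gamma\ell\ge C\beta$. If $\gamma\ell\le c\beta$ and $\beta<1$, it is linearly unstable and has spurious stationary laws on an open set of two-dimensional Gaussian targets. All results are in continuous time.

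## 1 Introduction

Particle methods approximate a posterior distribution by a set of interacting points. The standard example is Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016]. Adding overdamped Langevin dynamics to SVGD gives the SPOS method [Zhang *et al.*, 2020]. The two parts of SPOS dissipate the same relative entropy, so it converges without a small-interaction condition [Banerjee and Kim, 2026].

Several authors have added momentum to such methods [Liu *et al.*, 2019; Wang and Li, 2022; Stein and Li, 2025]. In particular, Li *et al.* [2022] proposed SHPOS, in which the SVGD field acts as a force in Underdamped Langevin Dynamics (ULD). One hopes that momentum reduces the dependence on the condition number $\kappa$ to $\sqrt\kappa$. However, their rate is at most $1/(2\kappa)$, and their analysis needs a very small Stein weight. They also state, without restricting the parameters, that the mean-field dynamics converges to the target (their Lemma 1). Stein and Li [2025] analyze Gaussian targets with bilinear kernels and leave general log-concave targets open.

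Without interaction, the square-root rate of ULD was proved in $L^2$ by Cao *et al.* [2023] and in entropy by Lu [2026]. Li and Lu [2026a; 2026b] allow an additional square-integrable force. Treating the Stein force in this way requires a weight of order $\kappa^{-1/2}$ or less. Results on kinetic mean-field equations typically assume a gradient interaction [Fu and Wilson, 2024] or a weak one [Monmarché, 2023]. The Stein force is not a gradient, and it can be as stiff as the potential itself.

In this work, we analyze SHPOS at low friction with a Stein weight of order one. Our contributions are as follows.

- We prove the square-root rate for mean-field SHPOS. To our knowledge, this is the first such rate for a Stein-interacting sampler on general smooth, strongly log-concave targets.
- We transfer the rate to the particle system, with an error polynomial in all parameters, including the time horizon.
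- We show that the friction needed for convergence on all smooth targets is of order $\beta/\ell$. Above this threshold no convexity is needed. Below it SHPOS fails on Gaussians with $\kappa<4$, which disproves Lemma 1 of [Li *et al.*, 2022] as stated.

## 2 Preliminaries

The target is a probability density $p^*=e^{-U}$ on $\mathbb R^d$, and $\mu^*=p^*\otimes\mathcal N(0,I_d)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $h$ for differential entropy. Inside $h$ and the Wasserstein distance $W_2$, a random vector stands for its law. Constants $c,C>0$ are universal unless stated otherwise.

### 2.1 Stein Variational Gradient Descent

Let $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$ and $k_y=k(\cdot,y)$. Let $\mathcal H$ be the associated reproducing kernel Hilbert space of vector fields, with norm $\|\cdot\|$. The function $k_x$ has unit norm and the functions $\ell\,\partial_{x_j}k_x$ are orthonormal. Hence every $z\in\mathcal H$ satisfies

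$$|z(x)|\le\|z\|,\qquad|\nabla z(x)|\le\|z\|/\ell.\tag{1}$$

The SVGD field of a law $\rho$ is

$$\phi_\rho=\int\Psi\,d\rho,\qquad\Psi(y)=-k_y\nabla U(y)+\nabla_yk_y.\tag{2}$$

Equivalently, $\langle z,\phi_\rho\rangle=\int\mathcal Sz\,d\rho$, where $\mathcal Sz=\operatorname{div}z-z\cdot\nabla U$. In particular $\phi_{p^*}=0$.

### 2.2 Dynamics-Based MCMC

Mean-field SHPOS is the equation

$$dX_t=V_t\,dt,\qquad dV_t=\big[-\nabla U(X_t)+\beta\phi_{\rho_t}(X_t)-\gamma V_t\big]dt+\sqrt{2\gamma}\,dB_t,\tag{3}$$

where $\rho_t$ is the law of $X_t$. The case $\beta=0$ is ULD. We write $f_t$ for the law of $(X_t,V_t)$ and consider solutions with locally bounded second moments.

The particle system $(x^i,v^i)_{i\le M}$ uses independent Brownian motions and replaces $\phi_{\rho_t}$ by $\hat\phi_t=M^{-1}\sum_j\Psi(x_t^j)$.

We have set the inverse mass $u$ to one. After a change of time, the parameters $(u,\gamma,\beta)$ in equation (8) of [Li *et al.*, 2022] become $(1,\gamma/\sqrt u,\beta/u)$. For the customary choice $u=1/L$, with $L$ the smoothness constant of $U$, their bound requires $\beta<1/\kappa$ and has rate at most $m/(2\sqrt L)$ in our units.

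## 3 Methodology

In this section, we describe the Lyapunov function behind our results. Table 1 compares the resulting guarantee with earlier ones.

| Guarantee | Li *et al.* [2022] | Banerjee and Kim [2026] | Lu [2026] | This paper |
|---|---|---|---|---|
| momentum | ✓ | × | ✓ | ✓ |
| Stein weight of order one | × | ✓ | × | ✓ |
| square-root rate | × | × | ✓ | ✓ |

Table 1: Features covered by different convergence analyses.

Dropping time indices, define

$$H=\mathrm{KL}(f\|\mu^*),\quad H^x=\mathrm{KL}(\rho\|p^*),\quad H^v=H-H^x,\quad I=\int\Big|\nabla_v\log\frac f{\mu^*}\Big|^2df.$$

Along (3), $\dot H=-\gamma I+\beta\,\mathbb E[\phi_\rho(X)\cdot V]$. The last term has no sign and can be of size $\beta\sqrt L\,H$, far above the dissipation.

We remove it by regressing velocity on position. Put

$$J=\mathbb E[k_XV],\qquad\langle z,\Sigma z'\rangle=\mathbb E[z(X)\cdot z'(X)],\qquad w=\beta(1+\beta\Sigma)^{-1}J,\qquad W=w(X).\tag{4}$$

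Thus $w$ is the kernel ridge regression of $V$ on $X$. Its time derivative is $\beta\phi_\rho-\gamma w$, up to an error that does not involve $\nabla U$.

Let $Y$ be the image of $X$ under the optimal transport map from $\rho$ to $p^*$. We use a combination of

$$\mathcal E=H-\tfrac12\langle w,J\rangle\qquad\text{and}\qquad\Gamma=\mathbb E[(X-Y)\cdot(V-W)].\tag{5}$$

When $W=0$, $\Gamma$ is the corrector of Lu [2026]. Subtracting $W$ cancels the Stein force in $\dot\Gamma$, but the semiconcavity of $W_2^2$ that underlies Lu's argument no longer suffices. We also need the following estimate in the opposite direction. Here $d_\kappa=d+\log\kappa$.

**Lemma 1** (Semiconvexity). *Suppose Assumptions 1 and 2 below hold. Let $K=\mathrm{KL}(\rho\|p^*)<\infty$, and let $(X,Y)$ be the optimal coupling of $\rho$ and $p^*$. There is a function $\mathcal B_\rho$ such that every bounded $r$-Lipschitz vector field $z$ with $r\le r_0$ satisfies*

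$$\tfrac12W_2^2(X+z(X),p^*)\ge\tfrac12W_2^2(\rho,p^*)+\mathbb E[z(X)\cdot(X-Y)]-r^2\mathcal B_\rho(r).\tag{6}$$

*Moreover, $\limsup_{r\to0}\mathcal B_\rho(r)\le Cd_\kappa(1+K)/m$ and $\mathcal B_\rho(r)\le C'(1+K)$. The constants $r_0,C'>0$ depend only on $d,m,L$.*

For finitely many particles, a synchronous coupling would lose a factor exponential in the horizon. Instead, we condition on a low-entropy description of the path of $\hat\phi$. The conditional law of one particle then solves (3) up to a small force. This step is in the spirit of the decompositions of low-complexity Gibbs measures in [Eldan, 2018; Austin, 2019].

## 4 Theoretical Analysis

We state stability, acceleration, the particle bound and the matching negative result, in that order. The proofs are in the Appendix.

### 4.1 Assumptions

The initial law $f_0$ has a finite second moment, and $\bar H$ is a finite upper bound on $H_0$.

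**Assumption 1.** *$U\in C^2(\mathbb R^d)$ and $\nabla U$ is $L$-Lipschitz.*

**Assumption 2.** *$U$ is $m$-strongly convex, with minimizer $0$. We write $\kappa=L/m$.*

We do not assume that $\nabla U$ is bounded.

**Assumption 3.** *$0<\beta\le1$ and $\gamma\ell\ge30\beta\sqrt{1+\bar H}$.*

Given $\bar H$, this condition involves neither $L$ nor $d$.

### 4.2 Main Theorems

**Theorem 1** (Stability). *Under Assumptions 1 and 3, the solution of (3) satisfies $H_t\le2H_0$ for all $t$, and $\rho_t$ converges weakly to $p^*$.*

This covers multimodal targets. For strongly log-concave targets we obtain a rate.

**Theorem 2** (Acceleration). *Under Assumptions 1, 2 and 3,*

$$H_t\le3e^{-\lambda t}H_0,\qquad\lambda=\frac{c\,\gamma m}{m+\gamma^2+\beta^2d_\kappa(1+\bar H)/\ell^2}.\tag{7}$$

*In particular, if $\gamma=\sqrt m$ and $\ell\ge30\beta\sqrt{d_\kappa(1+\bar H)/m}$, then $\lambda\ge c\sqrt m/3$.*

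The rate $\sqrt m$ improves on $m/\sqrt L$ by the factor $\sqrt\kappa$. It is the optimal order even for ULD on a Gaussian. For bounded $\bar H$ and $\beta=1$, the bandwidth condition is $\ell^2\gtrsim(d+\log\kappa)/m$. Apart from the logarithm, this is the squared distance between typical samples of $\mathcal N(0,I_d/m)$. Under Assumption 3 alone, $\gamma=\sqrt m$ still gives a rate of order $\sqrt m/d_\kappa$.

For the next result, choose units with $m=1$. This is possible because rescaling space and time by the same factor preserves $\beta$, $\gamma\ell$ and $\kappa$.

**Theorem 3** (Finite Particles). *Let Assumptions 1, 2 and 3 hold with $m=1$. Start the particles independently from $f_0$, and suppose $\mathcal V=\operatorname{Var}_{f_0}\log(f_0/\mu^*)<\infty$. For $T\ge1$, put*

$$N=2+d+\kappa+\bar H+\mathcal V+T+\gamma+\gamma^{-1}+\ell^{-1}.$$

*Then, with $\lambda$ as in (7), every measurable $g:\mathbb R^d\to[0,1]$ satisfies*

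$$\mathbb E\Big|\frac1M\sum_{i=1}^Mg(x_T^i)-\int g\,dp^*\Big|\le\sqrt{2\bar H}\,e^{-\lambda T/2}+N^CM^{-1/6}.\tag{8}$$

For example, $f_0=\mathcal N(0,I_d/L)\otimes\mathcal N(0,I_d)$ has $H_0\le\frac d2\log\kappa$ and $\mathcal V\le d^2$. We have not optimized the exponent $1/6$.

**Theorem 4** (Failure at Low Friction). *There is a universal $c_0>0$ such that the following holds in dimension two whenever $0<\beta<1$ and $0<\gamma\ell\le c_0\beta$.*

*(a) There is a nonempty open set of centered Gaussian targets with $\kappa<4$ for each of which (3) has a stationary law with position marginal different from $p^*$. For these targets, the linearization of (3) at $\mu^*$ also has an exponentially growing solution.*

*(b) For every $\epsilon>0$, some Gaussian target with $\kappa<4$ has such a stationary law $f$ with $\mathrm{KL}(f\|\mu^*)\le\epsilon$.*

Thus, for bounded $\bar H$, the friction condition of Theorem 1 is sharp up to a universal constant. By part (b), no warm-start assumption that is uniform over targets can remove it.

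## 5 A Gaussian Example

The targets in Theorem 4 are explicit. Rescale so that $\ell$ is a large constant, and take

$$U(x)=\tfrac12(\omega_1^2x_1^2+\omega_2^2x_2^2),\qquad\omega_1=2-\Omega,\quad\omega_2=1,\quad\Omega=\frac\beta{4\nu\ell^4}.\tag{9}$$

The coordinates oscillate close to a $2:1$ resonance. A small static force therefore produces a response of order $1/\Omega$ in the moment $\mathbb E[x_1(x_2^2-1)]$. The Stein field turns this response back into a force. Appendix E shows that the gain of this feedback loop is close to $\nu\big(\frac52-\frac\beta{1+\beta}\big)$, away from higher resonances. The target is unstable when the gain exceeds one.

## 6 Conclusion

We have shown that SHPOS retains the square-root rate of ULD with a Stein weight of order one, and that its reliability is governed by the ratio $\gamma\ell/\beta$. We do not know whether the factors $\sqrt{1+\bar H}$ and $d_\kappa$ are necessary. We also make no claim about iteration complexity, since acceleration in continuous time need not survive a given discretization [Bou-Rabee, 2026].

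## Appendix

We prove the mean-field bounds with an extra force, which Theorem 3 will need. A *perturbed solution* on $[0,T]$ is a process with bounded second moments such that

$$dX=V\,dt,\qquad dV=b\,dt+\sqrt{2\gamma}\,dB,\qquad b=-\nabla U(X)+\beta\phi(X)-\gamma V+e.$$

Here $\phi_t=\phi_{\rho_t}$, the process $e$ is progressively measurable, and $\delta:=\gamma^{-1}\int_0^T\|e_t\|_2^2\,dt<\infty$.

**Proposition 1.** *Let Assumptions 1 and 3 hold. Consider a perturbed solution that satisfies $H_0+8\delta\le\bar H+1$ in place of $H_0\le\bar H$. Then:*

*(i) $H_t\le2H_0+16\delta$.*

*(ii) Under Assumption 2, $H_t\le3e^{-\lambda t}H_0+24\delta$.*

Theorem 2 is the case $e=0$ of part (ii).

### A Proof of Proposition 1(i) and Theorem 1

**Entropy balance.** Let $G_1,G_2$ be standard Gaussian vectors, independent of each other and of the process. Then $Z^\epsilon_t=(X_t+\epsilon G_1+\epsilon tG_2,\,V_t+\epsilon G_2)$ solves the same equation with the same drift $b$. Its density $f_t^\epsilon$ is smooth, with Fisher information bounded on $[0,T]$.

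Put $S^\epsilon=\nabla_v\log f^\epsilon(Z^\epsilon)$. The chain rule for entropy along absolutely continuous Wasserstein curves [Ambrosio *et al.*, 2008, Chapter 10] gives

$$h(f_t^\epsilon)-h(f_0^\epsilon)=\int_0^t\big(\gamma\|S^\epsilon\|_2^2-\mathbb E[b\cdot S^\epsilon]\big).$$

The left side is bounded above uniformly in $\epsilon\le1$, so $S^\epsilon$ is bounded in $L^2(dt\otimes\mathbb P)$. By lower semicontinuity, $S=\nabla_v\log f(X,V)$ lies in that space, and then $S^\epsilon=\mathbb E[S\mid Z^\epsilon]\to S$ in it. Also $h(f_t^\epsilon)\to h(f_t)$, because entropy is upper semicontinuous and increases under convolution. So the identity holds at $\epsilon=0$.

Combine it with Itô's formula for $U(X)+|V|^2/2$, and use $\mathbb E[S\mid X]=0$ and $\mathbb E[V\cdot S]=-d$. We find that $H$ is absolutely continuous and

$$\dot H=-\gamma I+\beta\langle\phi,J\rangle+\mathbb E[e\cdot(S+V)],\qquad I=\|S+V\|_2^2.\tag{10}$$

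**The regression field.** Set $a=\sqrt{2H^v}$. The Gaussian log-Sobolev inequality gives $a^2\le I$. Talagrand's inequality, applied conditionally on $X$, lets us write $V=G+A$, where $G$ is standard Gaussian and independent of $X$, and $\|A\|_2\le a$.

Itô's formula for $z(X)\cdot V$ gives

$$\dot J=(1+\beta\Sigma)\phi-\gamma J+R+\mathbb E[k_Xe],\qquad\langle z,R\rangle=\mathbb E[V\cdot\nabla z(X)V-\operatorname{div}z(X)].\tag{11}$$

Substituting $V=G+A$, with all fields evaluated at $X$, we have $\langle z,J\rangle=\mathbb E[z\cdot A]$ and

$$\langle z,R\rangle=\mathbb E[G\cdot\nabla z\,A+A\cdot\nabla z\,G+A\cdot\nabla z\,A],\qquad\langle z,\dot\Sigma z'\rangle=\mathbb E[z'\cdot\nabla z\,A+z\cdot\nabla z'A].$$

Since $\mathbb E|\nabla z(X)G|^2=\mathbb E|\nabla z(X)|^2$, the bounds (1) imply

$$\|w\|\le\beta a,\qquad\|R\|\le(2a+a^2)/\ell,\qquad\|\dot\Sigma\|_{\rm op}\le2a/\ell.\tag{12}$$

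Moreover, $a\|W\|_2\ge\langle w,J\rangle=\|w\|^2/\beta+\|W\|_2^2\ge2\|W\|_2^2$. Hence

$$\|W\|_2\le a/2,\qquad0\le\langle w,J\rangle\le a^2/2,\qquad H/2\le\mathcal E\le H.\tag{13}$$

Differentiating $(1+\beta\Sigma)w=\beta J$ gives

$$\dot w=\beta\phi-\gamma w+\zeta,\qquad\|\zeta\|\le\beta(2a+3a^2)/\ell+\|e\|_2,\tag{14}$$

where $\zeta=\beta(1+\beta\Sigma)^{-1}(R-\dot\Sigma w+\mathbb E[k_Xe])$.

**Dissipation.** We have $\frac d{dt}\frac12\langle w,J\rangle=\langle w,\dot J\rangle-\frac12\langle w,\dot\Sigma w\rangle$ and $\langle w,(1+\beta\Sigma)\phi\rangle=\beta\langle J,\phi\rangle$. The Stein term in (10) therefore cancels:

$$\dot{\mathcal E}=-\gamma I+\gamma\langle w,J\rangle-\langle w,R\rangle+\tfrac12\langle w,\dot\Sigma w\rangle+\mathbb E[e\cdot(S+V-W)].$$

By (12), the third and fourth terms total at most $2\beta(1+a)a^2/\ell$. Since $a\le\sqrt{2H}$, as long as

$$\beta(1+\sqrt{2H})\le\gamma\ell/8\tag{15}$$

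we have

$$\dot{\mathcal E}\le-\tfrac\gamma4I+2\|e\|_2\sqrt I\le-\tfrac\gamma8I+\tfrac8\gamma\|e\|_2^2.\tag{16}$$

It follows that $H_t\le2H_0+16\delta\le2(1+\bar H)$. Under this bound, Assumption 3 makes the left side of (15) at most $\gamma\ell/10$. By continuity, (15) and (16) hold on all of $[0,T]$. This proves part (i).

**Convergence when $e=0$.** By (16), $\int_0^\infty a_t^2\,dt<\infty$. Smoothness of $U$ gives $\int e^{-y\cdot\nabla U}dp^*\le e^{L|y|^2/2}$ for every $y$. Averaging over $y\sim\mathcal N(0,I_d/(2L))$ gives $\int e^{|\nabla U|^2/(4L)}dp^*\le2^{d/2}$. The entropy bound thus makes $(\rho_t)$ tight and $\|\nabla U(X_t)\|_2$ bounded.

Suppose $t_n\to\infty$ and $\rho_{t_n}\to\rho$. For a test function $g$, we have $|\frac d{dt}\mathbb Eg(X_t)|\le a_t\sup|\nabla g|$. Hence $\rho_{t_n+s}\to\rho$, and $\phi_{t_n+s}\to\phi_\rho$ in $\mathcal H$, for every $s\in[0,1]$.

The computation behind (11) applies to any $C^1$ field $z$ that is bounded with bounded gradient. Integrate it against a smooth bump on $[t_n,t_n+1]$. The terms involving $J$ and $R$ vanish in the limit, leaving

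$$\int(\mathcal Sz+\beta z\cdot\phi_\rho)\,d\rho=0.$$

The choice $z=\phi_\rho$ gives $\phi_\rho=0$. Then $\nabla(e^U\rho)=0$ in distributions, so $\rho=p^*$. ∎

### B Proof of Lemma 1

Write $X=\nabla\psi(Y)$ with $\psi$ convex and finite on $\mathbb R^d$. Let $D(y',y)=\psi(y')-\psi(y)-\nabla\psi(y)\cdot(y'-y)$. Define

$$G_r(y)=r^{-2}\sup_{|u|\le r|y|}D(y+u,y),\qquad\mathcal B_\rho(r)=\int G_r\,dp^*.$$

**The inequality.** Let $Y'\sim p^*$ be optimally coupled to $X+z(X)$, and put $X'=\nabla\psi(Y')$. Since $Y$ and $Y'$ have the same law,

$$\tfrac12\|X+z(X)-Y'\|_2^2-\tfrac12\|X+z(X)-Y\|_2^2=\mathbb E\big[D(Y',Y)+(z(X')-z(X))\cdot Y'\big].$$

Convexity gives $(X-X')\cdot u\le D(Y',Y)+D(Y'+u,Y')$ for every $u$. Therefore

$$r|Y'||X-X'|\le D(Y',Y)+r^2G_r(Y').$$

The difference above is thus at least $-r^2\mathcal B_\rho(r)$. Expanding $\|X+z(X)-Y\|_2^2$ proves (6).

**Two bounds on the Hessian.** The distributional Laplacian $\Delta\psi$ is a nonnegative measure. Write it as $\operatorname{tr}\nabla^2\psi\,dy+\Delta_s\psi$, where $\nabla^2\psi$ is the Alexandrov Hessian and $\Delta_s\psi$ is singular.

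The first bound follows the argument of Cordero-Erausquin [2002]. Integration by parts and convexity of $U$ give

$$\int p^*\,d\Delta\psi=d+\mathbb E[(X-Y)\cdot\nabla U(Y)]\le d+\mathbb EU(X)-\mathbb EU(Y).$$

The Monge–Ampère equation gives $\mathbb E\log\det\nabla^2\psi(Y)=h(X)-h(Y)$. Subtracting,

$$\int(\operatorname{tr}\nabla^2\psi-d-\log\det\nabla^2\psi)\,dp^*+\int p^*\,d\Delta_s\psi\le K.$$

Since $t\le2+2(t-1-\log t)$ for $t>0$, we obtain

$$\tfrac12\int\|\nabla^2\psi\|_{\rm op}\,dp^*+\int p^*\,d\Delta_s\psi\le1+K.\tag{17}$$

For the second bound, note that $p^*(y)e^{m|y|^2/2}$ is nonincreasing along rays from the origin. So $|Y|$ is stochastically dominated by the norm of $\mathcal N(0,I_d/m)$, and $\mathbb Ee^{3m|Y|^2/8}\le2^d$. Talagrand's inequality gives $\|X\|_2\le(\sqrt d+\sqrt{2K})/\sqrt m$. Integration by parts and Cauchy–Schwarz yield

$$\int e^{m|y|^2/8}p^*\,d\Delta\psi=\mathbb E\big[e^{m|Y|^2/8}X\cdot(\nabla U(Y)-mY/4)\big]\le C\kappa2^d(1+K).\tag{18}$$

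These moment bounds also justify both integrations by parts, using cutoffs.

**The remainder.** Let $\Theta$ be uniform on the sphere of radius $\sqrt d$, and set

$$F_r(y)=2r^{-2}\,\mathbb ED(y+2r|y|\Theta,\,y).$$

For a unit vector $n$, we have $\mathbb E[\Theta\mid\Theta\cdot n>0]=(\mathbb E|\Theta_1|)\,n$. Also $\mathbb E|\Theta_1|\ge1/2$, because $\mathbb E\Theta_1^2=1$ and $\mathbb E\Theta_1^4\le3$. Since $D(\cdot,y)$ is convex, nonnegative and zero at $y$, Jensen's inequality gives $0\le G_r\le F_r$.

For smooth $\psi$, Taylor's formula reads

$$F_r(y)=\frac{|y|^2}{r^2}\int_{-2r}^{2r}(2r-|q|)\,\mathbb E\big[\Theta\cdot\nabla^2\psi(y+q|y|\Theta)\Theta\big]dq.$$

For fixed $q$ and $\Theta$, change variables to $y'=y+q|y|\Theta$. The Jacobian and the ratio $|y|/|y'|$ are $1+O(r)$, and $|U(y)-U(y')|=O(r)|y'|^2$. The constants here depend only on $d$ and $L$. Hence, for small $r$,

$$\int F_r\,dp^*\le4(1+C'r)\int|y|^2e^{C'r|y|^2}p^*\,d\Delta\psi.\tag{19}$$

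For general $\psi$, restrict the left integral to a ball, mollify $\psi$, and let the ball grow. Together, (18) and (19) give the uniform bound on $\mathcal B_\rho$.

By Alexandrov's theorem, $F_r\to4|y|^2\operatorname{tr}\nabla^2\psi$ and $G_r\to\frac12|y|^2\|\nabla^2\psi\|_{\rm op}$ almost everywhere. Fatou's lemma for $F_r-G_r$ and (19) give

$$\limsup_{r\to0}\mathcal B_\rho(r)\le\tfrac12\int|y|^2\|\nabla^2\psi\|_{\rm op}\,dp^*+4\int|y|^2p^*\,d\Delta_s\psi.$$

On $\{m|y|^2\le16d_\kappa\}$, apply (17). On the complement, $|y|^2\le\frac{16}{m\kappa e^d}e^{m|y|^2/8}$, and we apply (18). Each part is at most $Cd_\kappa(1+K)/m$. ∎

### C Proof of Proposition 1(ii)

We use a known bound from entropic optimal transport. Let MI denote mutual information.

**Lemma 2.** *If $X,Y$ have finite second moments and finite entropies, then for every $\epsilon>0$,*

$$W_2^2(X,Y)\le\|X-Y\|_2^2+\epsilon\big[2\,\mathrm{MI}(X;Y)-h(X)-h(Y)+d\log(2\pi\epsilon)\big].$$

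*Proof.* For bounded, compactly supported densities, equation (4) of [Chizat *et al.*, 2020] identifies the minimum of the right side over couplings. It is the infimum of the Benamou–Brenier action plus a nonnegative Fisher information term, so it is at least $W_2^2$.

In general, condition on the event $E_n$ that $|X|$, $|Y|$ and the marginal densities at $X$ and $Y$ are all at most $n$. The conditioned marginals converge in $W_2$, and their entropies converge by dominated convergence. Finally, $\mathbb P(E_n)\,\mathrm{MI}(X;Y\mid E_n)$ exceeds $\mathrm{MI}(X;Y)$ by at most the Shannon entropy of $1_{E_n}$, which tends to zero. ∎

Put $\xi=X-Y$, $\theta=\frac12\|\xi\|_2^2$ and $Z=\mathbb E[\xi\cdot W]$. All quantities below are measurable in time, by stability of optimal transport. The function $\theta$ is Lipschitz, and $\theta_{t+s}\le\frac12\|X_{t+s}-Y_t\|_2^2$ for both signs of $s$. Hence $\dot\theta=\mathbb E[\xi\cdot V]$ almost everywhere, and $\Gamma=\dot\theta-Z$.

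We bound $\frac12W_2^2(X^+,p^*)$ from both sides, where

$$X^+=X_{t+s}-\tfrac s2W_{t+s},\qquad s\downarrow0.$$

The $o(\cdot)$ terms below are uniform in $t$.

**Lower bound.** Lemma 1, with $r=s\|w_{t+s}\|/(2\ell)$, gives

$$\tfrac12W_2^2(X^+,p^*)\ge\theta_{t+s}-\tfrac s2Z_{t+s}-r^2\mathcal B_{\rho_{t+s}}(r).\tag{20}$$

**Upper bound.** Let $\bar V=(X_{t+s}-X_t)/s$. Compare the process on $[t,t+s]$ with the one that has $b=0$ and starts from $\rho_t\otimes\mathcal N(0,I_d)$. For the latter, $\bar V$ is independent of $X_t$ and has law $\mathcal N(0,(1+2\gamma s/3)I_d)$.

By Girsanov's theorem and data processing, the KL divergence between the two laws of $(X_t,\bar V)$ is at most $H_t^v+\frac1{4\gamma}\int_t^{t+s}\|b\|_2^2$. Therefore

$$-h(\bar V\mid X_t)+\tfrac d2\log2\pi\le H_t^v-\tfrac12\|V_t\|_2^2+o(1).$$

Also,

$$\mathrm{MI}(X^+;Y_t)\le\mathrm{MI}(X_{t+s};X_t)=h(X_{t+s})-d\log s-h(\bar V\mid X_t).$$

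The map $x\mapsto x-\frac s2w_{t+s}(x)$ is a diffeomorphism with Jacobian $1+O(s)$, so $h(X^+)=h(X_{t+s})+o(1)$. Lemma 2 with $\epsilon=s^2$ now gives

$$\tfrac12W_2^2(X^+,p^*)\le\tfrac12\|X^+-Y_t\|_2^2+\tfrac{s^2}2\big[h(X_{t+s})-h(p^*)+a_t^2-\|V_t\|_2^2\big]+o(s^2).\tag{21}$$

The process $W$ is absolutely continuous, with $\dot W=\dot w(X)+\nabla w(X)V\in L^2(dt\otimes\mathbb P)$. Brownian increments after time $t$ are independent of $\xi_t$. Hence

$$\begin{aligned}\tfrac12\|X^+-Y_t\|_2^2={}&\theta_t+s\dot\theta_t-\tfrac s2Z_t+\tfrac{s^2}2\|V_t-\tfrac12W_t\|_2^2\\&+\int_t^{t+s}\mathbb E\big[\xi_t\cdot\big((t+s-q)b_q-\tfrac s2\dot W_q\big)\big]dq+o(s^2).\end{aligned}\tag{22}$$

**The differential inequality.** Combine (20)–(22), multiply by $2/s^2$, and integrate against a nonnegative test function of $t$. In distributions,

$$\frac2{s^2}(\theta_{t+s}-\theta_t-s\dot\theta_t)-\frac1s(Z_{t+s}-Z_t)\longrightarrow\dot\Gamma.$$

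The time averages of $b$ and $\dot W$ converge in $L^2(dt\otimes\mathbb P)$. The function $h(X_t)=\mathbb EU(X_t)-H_t^x$ is bounded, so its translates converge in $L^1$. For the remainder in (20), shift time and apply the reverse Fatou lemma, using both bounds of Lemma 1.

Finally, $\|V-W/2\|_2\le\|V\|_2$, because $\mathbb E[V\cdot W]=\langle w,J\rangle\ge\|W\|_2^2$. With (12) and part (i), we obtain

$$\dot\Gamma\le\mathbb E[\xi\cdot(b-\dot W)]+h(X)-h(p^*)+a^2+\frac{C\beta^2d_\kappa(1+\bar H)}{m\ell^2}a^2\tag{23}$$

in distributions.

By (14), the Stein force cancels:

$$b-\dot W=-\nabla U(X)-\gamma(V-W)+e-\zeta(X)-\nabla w(X)V.$$

Convexity of $U$ gives $-\mathbb E[\xi\cdot\nabla U(X)]+h(X)-h(p^*)\le-H^x$. In the other terms we may replace $V$ by $A$, since $\xi$ is a function of $X$. By (12)–(15), they contribute at most $2\|\xi\|_2(\gamma a+\|e\|_2)$.

Talagrand's inequality gives $\|\xi\|_2^2\le2H^x/m$, so this contribution is at most $\frac12H^x+\frac8m(\gamma^2a^2+\|e\|_2^2)$. Write $\Lambda$ for the denominator in (7). For a universal $C_1\ge1$,

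$$\dot\Gamma\le-\tfrac12H+\frac{C_1\Lambda}mI+\frac8m\|e\|_2^2,\qquad|\Gamma|\le\tfrac32a\|\xi\|_2\le\frac{2H}{\sqrt m}.\tag{24}$$

**Conclusion.** Take $\varepsilon=\gamma m/(8C_1\Lambda)\le\sqrt m/16$ and $\mathcal L=\mathcal E+\varepsilon\Gamma$. By (13), (16) and (24),

$$\tfrac38H\le\mathcal L\le\tfrac98H,\qquad\dot{\mathcal L}\le-\tfrac{4\varepsilon}9\mathcal L+\tfrac9\gamma\|e\|_2^2.$$

Integrate between almost every pair of times and use the continuity of $H$. This proves part (ii) with $\lambda=4\varepsilon/9$. ∎

### D Proof of Theorem 3

Here $\lesssim$ hides a factor $N^C$. Put $n=\lceil M^{1/5}\rceil$, $\eta=T/n$ and $t_j=j\eta$. The claim is trivial unless $M$ exceeds a large power of $N$. We may therefore assume $\eta\le N^{-C_0}$ for a large universal $C_0$.

**A low-entropy description.** Let $q_t=M^{-1}\sum_i(|x_t^i|^2+|v_t^i|^2)$ and $\bar q=4d+8\bar H+9$. Let $\tau$ be the first grid time at which $q\ge\bar q$, or $T$ if there is none. Draw $n^2$ indices independently and uniformly from $\{1,\dots,M\}$. Let $\Xi$ record:

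- the time $\tau$;
- the positions of the sampled particles at all times $t_j<\tau$, rounded to $\eta\mathbb Z^d$, without their indices;
- the average $\bar g=M^{-1}\sum_ig(x_T^i)$, rounded to a multiple of $1/M$.

Before rounding, each recorded position has norm at most $\sqrt{M\bar q}$. Counting the possible values of $\Xi$ bounds its Shannon entropy:

$$\operatorname{Ent}(\Xi)\lesssim n^3\log(2M)\lesssim M^{2/3}.\tag{25}$$

We have $\|\Psi(x)\|\lesssim1+|x|$ and $\|\Psi(x)-\Psi(y)\|\lesssim(1+|y|)|x-y|$. Gronwall's inequality over one grid interval gives $\mathbb E[q_t\mid\mathcal F_{t_j}]\lesssim1$ on $\{t_j<\tau\}$, for $t\in[t_j,t_{j+1}]$.

On that interval, estimate $\hat\phi_t$ by the average of $\Psi$ over the positions recorded at $t_j$. The mean-square errors from freezing time, sampling and rounding are $\lesssim\eta^2$, $n^{-2}$ and $\eta^2$ respectively. Conditional expectation is the best $\Xi$-measurable estimator, so

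$$\mathbb E\int_0^\tau\big\|\hat\phi_t-\mathbb E[\hat\phi_t\mid\Xi]\big\|^2dt\lesssim M^{-2/5}.\tag{26}$$

**The conditioned dynamics.** Condition on a value $\Xi=\sigma$ of positive probability, and mark conditional quantities with a superscript $\sigma$. The time $\tau$ is now deterministic and the particles remain exchangeable. In particular, $\mathbb E^\sigma\hat\phi_t=\phi_{\rho_t^\sigma}$.

The conditional law of the initial data and Brownian motions has relative entropy at most $-\log\mathbb P(\Xi=\sigma)$ with respect to their original law. By Girsanov's theorem under finite entropy [Léonard, 2012], we can write $dB^i=d\tilde B^i+\alpha^i\,dt$, where the $\tilde B^i$ are Brownian motions under the conditional law. Moreover, the relative entropy of the initial data plus $\frac12\sum_i\mathbb E^\sigma\int_0^T|\alpha^i|^2$ is at most $-\log\mathbb P(\Xi=\sigma)$.

Choose $i$ to minimize $\mathbb E^\sigma\int_0^T|\alpha^i|^2$. Superadditivity of relative entropy gives

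$$\mathrm{KL}(f_0^\sigma\|f_0)+\tfrac12\mathbb E^\sigma\int_0^T|\alpha^i|^2dt\le-\frac{\log\mathbb P(\Xi=\sigma)}M.\tag{27}$$

Particle $i$ is a perturbed solution on $[0,\tau]$, with

$$e=\beta(\hat\phi-\mathbb E^\sigma\hat\phi)(x^i)+\sqrt{2\gamma}\,\alpha^i.$$

By exchangeability,

$$H_0^\sigma=\mathrm{KL}(f_0^\sigma\|f_0)+\mathbb E^\sigma\Big[\frac1M\sum_j\log\frac{f_0}{\mu^*}(x_0^j,v_0^j)\Big].$$

Unconditionally, the average in brackets has mean $H_0$ and variance $\mathcal V/M$. So by (25)–(27), the variable $\Delta=(H_0^\Xi-\bar H)_++8\delta^\Xi$ satisfies $\mathbb E\Delta\lesssim M^{-1/3}$.

**Conclusion.** On an atom where $\Delta\le1$, Proposition 1(i) gives $H_\tau^\sigma\le2\bar H+2$. Talagrand's inequality for $\mu^*$ then gives $\mathbb E^\sigma q_\tau\le4d+4H_\tau^\sigma<\bar q$. This forces $\tau=T$.

Proposition 1(ii) now gives $H_T^\sigma\le3e^{-\lambda T}\bar H+3\Delta$. On the same atom, $|\bar g-\mathbb E^\sigma g(x_T^i)|\le1/M$. Apply Pinsker's inequality on these atoms, and use $\mathbb P(\Delta>1)\le\mathbb E\Delta$ for the rest:

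$$\mathbb E\Big|\bar g-\int g\,dp^*\Big|\le\sqrt{2\bar H}\,e^{-\lambda T/2}+\sqrt{2\,\mathbb E\Delta}+\mathbb E\Delta+\frac1M.$$

This proves (8). ∎

### E Proof of Theorem 4

By rescaling, we may take $\ell$ to be a large universal constant, fixed in Step 3. Consider the targets (9) with $\nu\in[1/8,2]$. Set $c_0=\ell^{-5}/8$, so that $\gamma\le\Omega/\ell^2$.

We use Leray–Schauder degree [Deimling, 1985, Section 8]. If $\mathcal A$ is compact and $1-\mathcal A$ is invertible, then $1-\mathcal A$ has an index $\pm1$. The index is constant along norm-continuous paths of such operators, and it is the sign of the determinant when $\mathcal A$ has finite rank. It also equals the local degree at $0$ of $\mathrm{id}-\mathcal T$, for any compact map $\mathcal T$ with $\mathcal T(0)=0$ and derivative $\mathcal A$ there.

**Step 1: the fixed-point problem.** In this step constants may depend on $\gamma$ and $\ell$. For $z\in\mathcal H$, replace $\phi_{\rho_t}$ in (3) by $z$. By variation of constants, the solution stays within distance $C\|z\|$ of the Gaussian ULD with the same noise and initial point. Time averaging yields an invariant law $f^z$ that can be coupled to $\mu^*$ within distance $C\|z\|$. It is unique, because Girsanov's theorem makes all transition laws equivalent to Lebesgue measure.

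Define $\mathcal Tz=\int\Psi\,df^z$. A nonzero fixed point of $\mathcal T$ gives a stationary law of (3) whose position marginal is not $p^*$.

Suppose $z_n\rightharpoonup z$ in $\mathcal H$ and the frequencies $\omega$ converge. Then the drifts converge locally uniformly. By the moment bounds and uniqueness, the invariant laws converge, and $\mathcal Tz_n\to\mathcal Tz$ in norm. Thus $\mathcal T$ is continuous and compact, jointly in $(z,\omega)$.

Let $P_t$ be the ULD semigroup. Invariance of $f^z$ gives

$$\langle z',\mathcal Tz\rangle=\beta\int_0^\infty\!\!\int z\cdot\nabla_vP_t\mathcal Sz'\,df^z\,dt.$$

ULD is a stable linear equation here. So for $\|z'\|\le1$, the first two derivatives of $P_t\mathcal Sz'$ are bounded by $Ce^{-ct}(1+|x|+|v|)$. Replacing $f^z$ by $\mu^*$ therefore costs $O(\|z\|^2)$ as $z\to0$. After integrating by parts in $v$, the derivative of $\mathcal T$ at $0$ is $\mathcal A_0$, where

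$$\langle z',\mathcal A_sz\rangle=\beta\int_0^\infty e^{-st}\int(v\cdot z)\,P_t\mathcal Sz'\,d\mu^*\,dt,\qquad s\ge0.$$

**Step 2: Hermite expansion.** Let $\mathsf h_n$, $n\in\mathbb N_0^2$, be the orthonormal Hermite polynomials in $y_i=\omega_ix_i$. Write $|n|=n_1+n_2$, and let $e_1,e_2$ be the coordinate vectors. Gaussian integration by parts gives

$$u_n:=\int k_x\,\mathsf h_n\,dp^*=\frac1{\sqrt{n!}\,\omega^n}\int\partial_x^nk_x\,dp^*,\qquad\|u_n\|^2\le(2/\ell^2)^{|n|}.\tag{28}$$

The bound follows from $\|\partial_x^nk_x\|^2=\ell^{-2|n|}\prod_i(2n_i-1)!!$. The coefficient of $\mathsf h_n$ in $\mathcal Sz'$ is $-\sum_i\omega_i\sqrt{n_i}\,\langle z',u_{n-e_i}e_i\rangle$.

Under ULD, $\mathbb E[y_i(t)\mid y,v]=\mathsf c_i(t)y_i+\mathsf s_i(t)v_i$. With $\tilde\omega_i=(\omega_i^2-\gamma^2/4)^{1/2}$,

$$\mathsf c_i=e^{-\gamma t/2}\Big(\cos\tilde\omega_it+\frac\gamma{2\tilde\omega_i}\sin\tilde\omega_it\Big),\qquad\mathsf s_i=-\frac{\dot{\mathsf c}_i}{\omega_i}=e^{-\gamma t/2}\frac{\omega_i}{\tilde\omega_i}\sin\tilde\omega_it.$$

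By the Hermite generating function, the component of $P_t\mathsf h_n$ of Hermite degree one in $v$ is $\sum_j\sqrt{n_j}\,\mathsf s_j\mathsf c^{n-e_j}\,v_j\mathsf h_{n-e_j}$. Writing $(p\otimes q)z=\langle q,z\rangle p$, we obtain

$$\mathcal A_s=-\sum_n\sum_{i,j}\omega_i\sqrt{n_in_j}\,g_{n,j}(s)\,(u_{n-e_i}e_i)\otimes(u_{n-e_j}e_j),\tag{29}$$

$$g_{n,j}(s)=\beta\int_0^\infty e^{-st}\,\mathsf s_j\,\mathsf c^{n-e_j}\,dt.$$

Terms with $n_in_j=0$ are omitted. Since $|\mathsf c_i|\le1$, we have $|g_{n,j}(s)|\le C/(s+\gamma)$. By (28), the series converges in operator norm. Hence $\mathcal A_s$ is compact, is continuous in $(s,\omega)$, and tends to $0$ as $s\to\infty$.

**Step 3: the index.** Constants here are independent of $\ell,\beta,\gamma$. Call $\nu$ *admissible* if $1/\Omega\in\mathbb Z+\sqrt2$. Admissible values are spaced $\beta/(4\ell^4)$ apart.

For $q\in\mathbb Z^2\setminus\{0\}$, put $l=2q_1+q_2$, so that $q\cdot\omega=\Omega(l/\Omega-q_1)$. If $l=0$, then $q_1\ne0$. If $l\ne0$, then $\operatorname{dist}(l\sqrt2,\mathbb Z)\ge1/(4|l|)$. So for admissible $\nu$,

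$$|q\cdot\omega|\ge\frac\Omega{8(|q_1|+|q_2|)}.\tag{30}$$

Expand

$$\mathsf s_j\mathsf c^{n-e_j}=\sum_{|q_1|\le n_1,\ |q_2|\le n_2}a_qe^{-\varpi_qt},\qquad\varpi_q=|n|\gamma/2-\mathrm i\,q\cdot\tilde\omega.$$

Then $g_{n,j}(0)=\beta\sum_qa_q/\varpi_q$.

Let $a_q^0$ be the Fourier coefficients of $\sin\vartheta_j\prod_i(\cos\vartheta_i)^{n_i-\delta_{ij}}$. We have $\sum|a_q^0|\le1$ and $\sum|a_q-a_q^0|\le\gamma C^{|n|}$. By oddness $a_0^0=0$, so the term $q=0$ is at most $C^{|n|}$ in modulus. For $q\ne0$, the inequality $|\varpi_q+\mathrm i\,q\cdot\omega|\le|n|\gamma\le2|\varpi_q|$ gives $|\varpi_q|\ge|q\cdot\omega|/3$.

We now treat the terms of (29) at $s=0$.

- For $|n|\ge4$, (30) and $\beta/\Omega\le8\ell^4$ give $|g_{n,j}(0)|\le C^{|n|}\ell^4$. By (28), these terms total $O(\ell^{-2})$ for large $\ell$.
- For $|n|\in\{2,3\}$ and $n\ne(1,2)$, every nonzero $q$ has $2q_1+q_2\ne0$. So $g_{n,j}(0)=O(1)$, and these terms total $O(\ell^{-2})$.
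- For $n=e_j$, we have exactly $g_{n,j}(0)=\beta/\omega_j$.
- For $n=(1,2)$, the harmonic $\sin(\vartheta_1-2\vartheta_2)$ has coefficient $\frac14$ when $j=1$ and $-\frac14$ when $j=2$. Its frequency is $-\Omega+O(\gamma^2)$, and $\gamma/\Omega\le\ell^{-2}$. Hence $g_{n,j}(0)=(-1)^j\nu\ell^4+O(\ell^2)$.

Let $\Pi$ be the orthogonal projection onto the span of $k_0e_1$ and $k_0e_2$. Put

$$\mathsf a=2^{-1/2}\ell^2\,\partial_{x_2}^2k_x\big|_{x=0}\,e_1,\qquad\mathsf b=2^{-1/2}\ell^2\,\partial_{x_1}\partial_{x_2}k_x\big|_{x=0}\,e_2.$$

For $|n|\le2$, the map $x\mapsto\ell^{|n|}\partial_x^nk_x$ is $O(1/\ell)$-Lipschitz. So (28) and (29) give, in operator norm,

$$1-\mathcal A_0=1+\beta\Pi-\nu\,(2\mathsf a+\mathsf b)\otimes(\mathsf a-\mathsf b)+O(1/\ell).$$

Differentiating the kernel gives $\|\mathsf a\|^2=\frac32$, $\|\mathsf b\|^2=\|\Pi\mathsf a\|^2=\frac12$, $\Pi\mathsf b=0$ and $\langle\mathsf a,\mathsf b\rangle=0$. The leading operator differs from the identity only on a four-dimensional space. Its determinant is

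$$(1+\beta)^2\Big[1-\nu\Big(\frac52-\frac\beta{1+\beta}\Big)\Big].$$

This is at least $3/8$ for $\nu\in[1/8,1/4]$, and at most $-1$ for $\nu\in[1,2]$. In both ranges the inverse is bounded by a universal constant. We can therefore fix $\ell$ so that $1-\mathcal A_0$ is invertible for admissible $\nu$ in these ranges, with index $+1$ in the first and $-1$ in the second.

The index $-1$ persists under small changes of $\omega$, and the kernel is rotation invariant. So the index is $-1$ on a nonempty open set of Gaussian targets with $\kappa<4$.

**Step 4: part (a).** Fix a target of index $-1$. Since $1-\mathcal A_s$ has index $+1$ for large $s$, there are $s>0$ and $z\ne0$ with $\mathcal A_sz=z$. Let

$$g=\beta\int_0^\infty e^{-st}P_t^*(v\cdot z)\,dt,$$

with the adjoint taken in $L^2(\mu^*)$. Then $\int\Psi g\,d\mu^*=z$, so $g\ne0$. If $\mathcal G$ is the generator of $P_t$, then $e^{st}g$ solves the linearized equation $\partial_tg_t=\mathcal G^*g_t+\beta v\cdot\int\Psi g_t\,d\mu^*$.

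To find a spurious stationary law, it suffices to show that $\|\mathcal Tz\|<\|z\|$ for all large $\|z\|$. The degree of $\mathrm{id}-\mathcal T$ on a large ball is then $+1$. Its local degree at $0$ is $-1$, so there is another fixed point.

Let $N_n=\|z_n\|\to\infty$. By variation of constants, the stationary position process for $z_n$ is $x^n=x^{\rm G}+N_n\bar x^n$. Here $x^{\rm G}$ has the law of the stationary Gaussian ULD position. The process $\bar x^n$ is stationary, is uniformly bounded together with its first two derivatives, and satisfies

$$|\ddot{\bar x}^n+\gamma\dot{\bar x}^n+\nabla U(\bar x^n)|\le\beta.$$

Along a subsequence, $\bar x^n$ converges in law in $C^1_{\rm loc}$ to a stationary process $\bar x$. Its derivative is Lipschitz, and it satisfies the same inequality almost everywhere.

Let $p$ be an atom of the law of $\bar x_0$. With positive probability, the set $\{t:\bar x_t=p\}$ has positive measure. Both derivatives of $\bar x$ vanish almost everywhere on this set, so $|\nabla U(p)|\le\beta$.

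Let primes denote independent copies, and evaluate at time $0$. Since $\nabla U$ is linear,

$$\frac{\|\mathcal Tz_n\|^2}{N_n^2}=\mathbb E\big[k(x^n,x'^n)\,\nabla U(\bar x^n)\cdot\nabla U(\bar x'^n)\big]+o(1).$$

For each $\epsilon>0$, the kernel tends to zero in probability on $\{|\bar x^n-\bar x'^n|>\epsilon\}$. Apply the portmanteau theorem and then let $\epsilon\to0$. The limit superior is at most

$$\mathbb E\big[1_{\{\bar x=\bar x'\}}|\nabla U(\bar x)|^2\big]\le\beta^2<1.$$

Every sequence with $\|z_n\|\to\infty$ has such a subsequence, which proves the required bound and part (a).

**Step 5: part (b).** Vary $\nu$ between admissible values of index $+1$ and $-1$. For every small $r>0$, the degrees on the ball of radius $r$ differ at the two endpoints. By homotopy invariance, some intermediate target has a fixed point with $\|z\|=r$.

Couple $f^z$ and $\mu^*$ within distance $Cr$, where $C$ may now depend on $\gamma$ but not on $\nu$. The linear ULD is controllable, so a force of size $O(r)$ removes this initial discrepancy in unit time. The force $\beta z$ also has size at most $r$. Girsanov's theorem, convexity of KL divergence and invariance of the two laws give $\mathrm{KL}(f^z\|\mu^*)\le Cr^2$. Taking $r$ small proves part (b). ∎
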